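\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\spnewtheorem{thm}{Theorem}{\bf}{\it}
\spnewtheorem{prop}[thm]{Proposition}{\bf}{\it}
\spnewtheorem{cor}[thm]{Corollary}{\bf}{\it}
\spnewtheorem{lem}[thm]{Lemma}{\bf}{\it}
\spnewtheorem{fact}[thm]{Fact}{\bf}{\it}
\spnewtheorem{defn}[thm]{Definition}{\bf}{\rm}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\XTD}{\mathrm{XTD}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sp}{\Sigma_{\#}}

\begin{document}

\title{Teachability Remains Undecidable for Automatic Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

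\begin{abstract}
Beros, Gao and Zilles proved that having finite teaching dimension is a $\Sigma^0_5$-complete property of uniformly r.e.\ families. We determine how much undecidability survives for automatic families, whose membership relation is recognised by a synchronous finite automaton. Finiteness of the teaching dimension is $\Sigma^0_1$-complete for these families, although each fixed bound is decidable. The lower bound extends to every parameter between the no-clash and the positive teaching dimension. For a fixed regular index set and domain, finiteness of the teaching dimension is decidable if and only if one of the two has polynomial growth. Finiteness of the recursive teaching dimension of an automatic family is $\Sigma^0_2$-complete, whereas having recursive teaching dimension at most one is $\Pi^0_2$-complete.
\end{abstract}

\section{Introduction}

A family of sets has finite \emph{teaching dimension} \cite{GK,SM} if some fixed number of labelled examples suffices to single out any of its members. In the more permissive model of \emph{recursive teaching} \cite{ZLHZ}, members are dealt with in rounds, and need not be distinguished from those of earlier rounds. For either model one may ask whether teachability can be recognised from a finite description of the family.

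Beros, Gao and Zilles \cite{BGZ} studied this question for uniformly recursively enumerable (u.r.e.) families. They showed that finiteness of the teaching dimension is $\Sigma^0_5$-complete, with or without negative examples, and that the existence of a finite teaching set for every member is $\Pi^0_4$-complete. They also classified variants of recursive teaching, left the original recursive model open, and asked whether one-one numberings lower the complexity. Caro \cite{Caro} later showed that finiteness of the teaching dimension is undecidable for computable classes. In these reductions the program defining the family carries out the simulation of a machine. This leaves open how far the complexity can be reduced by weakening the descriptions, and whether any of it remains when the descriptions cannot run a machine.

We answer this for \emph{automatic families} \cite{JLS,JOPS}, a standard setting of inductive inference. Here a finite automaton decides whether $x\in L_i$ by reading $i$ and $x$ in parallel. These families always have one-one numberings, and their first-order properties are decidable. Learnability in the limit is such a property, by the tell-tale characterisation in \cite{JLS}. So are the existence of a finite teaching set for every member and, for each $d$, having teaching dimension at most $d$. Only the quantifier over $d$ is left.

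Our first main result is that this quantifier cannot be removed. From a Turing machine we construct an automatic family of finite sets whose teaching dimension \emph{equals the number of tape cells that the machine visits} (Theorem~\ref{thm:main}). The same family shows that finiteness is undecidable for every collusion-free model that is at least as efficient as classical teaching. We then find the exact range of the undecidability of finite teaching dimension. It holds over every regular index set and domain of exponential growth, and fails as soon as one of them has polynomial growth (Theorem~\ref{thm:dichotomy}).

Our second main result is that finiteness of the recursive teaching dimension is $\Sigma^0_2$-complete for automatic families (Theorem~\ref{thm:rtd}). The definition gives only a $\Sigma^0_3$ description, and already the bound $d=1$ is $\Pi^0_2$-complete. The lower level comes from a speed-up theorem: if an automatic family is recursively teachable, then with a larger constant number of examples every member is taught within a number of rounds exponential in the length of its index.

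We know of no earlier work on these problems for automatic families. The nearest results concern automatic graphs, where the existence of an infinite clique is decidable (see \cite{BGLZ}) and various colourability problems are not \cite{BFM,Col}. A colouring is an infinite object, whereas our problem for a fixed $d$ is first-order. Two of our tools are classical: configuration graphs of Turing machines are automatic \cite{BG}, and a computation can be tested by comparing single cells of consecutive configurations \cite{MS}. The added difficulty is that a teacher may compare the wrong cells, and so reject a correct computation. We prevent this by leaving room for many placements of each computation.

\section{Preliminaries}

We follow Rogers \cite{Rog} for the arithmetical hierarchy, and use that finiteness of the $e$th r.e.\ set $W_e$ is $\Sigma^0_2$-complete and that totality is $\Pi^0_2$-complete. Write $[n]=\{1,\ldots,n\}$. For an alphabet $\Sigma$, let $\Sp=\Sigma\cup\{\#\}$. The \emph{convolution} of a tuple of words is obtained by writing them on parallel tracks and padding the shorter ones with $\#$. A relation is \emph{automatic} if the convolutions of its tuples form a regular language.

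\begin{fact}[\cite{BG,KN}]\label{fact:fo}
A relation defined from automatic relations in first-order logic with the additional quantifier $\exists^\infty$ is effectively automatic. In particular, the truth of such sentences is decidable.
\end{fact}

\begin{defn}
A family $\cL=\{L_i:i\in I\}$ is \emph{automatic} if its \emph{index set} $I$ is regular and $\{(i,x):i\in I,\ x\in L_i\}$ is automatic. A regular language containing all the $L_i$ is a \emph{domain} for $\cL$. We call $\cL$ \emph{level} if its numbering is one-one, every $L_i$ is nonempty, and $|x|=|i|$ whenever $x\in L_i$.
\end{defn}

Families are given by their automata. By Fact~\ref{fact:fo} we can discard all but the length-lexicographically least index of each member. We therefore assume in upper bound proofs that numberings are one-one.

A language has \emph{polynomial growth} if the number of its words of length at most $n$ is polynomially bounded. We recall the standard dichotomy for a regular language $R$ \cite{SYZS}. Take a deterministic automaton for $R$ with $q$ states, each lying on an accepting run. Suppose that some state has two outgoing transitions that stay in its strongly connected component. Then $R$ contains a set
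\begin{equation}\label{eq:exp}
u\{v_0,v_1\}^*w\quad\mbox{with }v_0\neq v_1\mbox{ and }|v_0|=|v_1|,
\end{equation}
and grows exponentially. Otherwise, call $n$ a \emph{break} of $x\in R$ if $n=|x|$, or if the run on $x$ changes component on the letter following the first $n$ letters. Then $x$ has at most $q$ breaks, and its run is forced between them. So $x$ is determined by its breaks and the letters read there, and $R$ has polynomial growth.

\begin{fact}[Hashiguchi \cite{Has}]\label{fact:has}
Given a nondeterministic finite automaton whose transitions have costs $0$ or $1$, it is decidable whether there is a $b$ such that every accepted word has an accepting run of total cost at most $b$.
\end{fact}

\section{Teaching}

A \emph{sample} is a finite set of examples labelled $+$ or $-$. It is \emph{positive} if all labels are $+$. A set is \emph{consistent} with a sample if it contains the positive examples and omits the negative ones. Let $\cF[S]$ consist of the members of $\cF$ consistent with $S$. We say that $S$ \emph{isolates} $L$ in $\cF$ if $\cF[S]=\{L\}$. Throughout, the least element of the empty set is $\infty$.

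\begin{defn}[\cite{GK,SM}]
$\TD(L,\cF)$ is the least size of a sample isolating $L$ in $\cF$, and $\TD(\cL)=\sup_{L\in\cL}\TD(L,\cL)$. Allowing only positive samples gives $\TD^+$.
\end{defn}

\begin{defn}[\cite{BGZ,ZLHZ}]
$\RTD(\cL)$ is the least $d$ for which $\cL$ has a partition $\cF_0,\cF_1,\ldots$, of length at most $\omega$, such that $\TD(L,\bigcup_{t'\geq t}\cF_{t'})\leq d$ for all $t$ and $L\in\cF_t$. Such a partition is a \emph{teaching sequence}. Replacing $\TD$ by $\TD^+$ gives $\RTD^+$. Requiring in addition that the blocks be singletons gives $\RTD^+_1$, and the sequence is then a \emph{teaching plan}.
\end{defn}

In \cite{BGZ} the positive samples within a block have equal size. This makes no difference, since blocks can be split by size.

\begin{defn}[\cite{GRSZ,KSZ}]
A \emph{teacher of order $d$} assigns to each $L\in\cL$ a sample $S_L$ of size at most $d$ with which $L$ is consistent. The \emph{no-clash teaching dimension} $\NCTD(\cL)$ is the least order of a teacher for which no two distinct members are each consistent with the other's sample. Positive samples give $\NCTD^+$. The \emph{preference-based teaching dimension} $\PBTD(\cL)$ is the least order of a teacher for which, in some strict partial order on $\cL$, every $L$ is above all other members of $\cL[S_L]$.
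\end{defn}

For countable families the definitions give
\begin{equation}\label{eq:chain}
\begin{gathered}
\NCTD\leq\PBTD\leq\RTD\leq\TD\leq\TD^+,\\
\RTD\leq\RTD^+\leq\RTD^+_1\leq\TD^+.
\end{gathered}
\end{equation}
All these parameters are monotone under passing to subfamilies. Also, $\PBTD(\cL)>d$ whenever a finite nonempty $\cF\subseteq\cL$ has $\TD(L,\cF)>d$ for all $L\in\cF$, as one sees by considering a minimal member of $\cF$. The parameter $\NCTD$ is a lower bound for every model that is collusion-free in the sense of Goldman and Mathias \cite{GM,KSZ}.

Let $\partial_d\cF=\{L\in\cF:\TD(L,\cF)>d\}$. When positive teaching is discussed, $\partial_d$ is defined with $\TD^+$. This operator is increasing in $\cF$ and decreasing in $d$. Hence $\RTD(\cL)\leq d$ iff $\bigcap_t\partial_d^t\cL=\emptyset$, and likewise for $\RTD^+$. Taking unions of samples shows, by induction on $t$, that
\begin{equation}\label{eq:condition}
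(\partial^t_{a+b}\cF)[S]\subseteq\partial_b^t(\cF[S])\qquad\mbox{if }|S|\leq a,
\end{equation}
where $S$ is required to be positive in the positive version.

Write $\Sep(i,j,x)$ for $x\in L_i\triangle L_j$, or for $x\in L_i\setminus L_j$ in the positive version. A set $X$ of words \emph{serves} $i$ if for every $j\neq i$ some $x\in X$ satisfies $\Sep(i,j,x)$. The (positive) teaching dimension of $L_i$ is the least size of a set serving $i$.

Several problems from \cite{BGZ} become decidable at once. Among them are those for the extended teaching dimensions $\XTD$ and $\XTD^+$, for which we need only the characterisations quoted in the next proof.

\begin{prop}\label{prop:easy}
For automatic families the following are decidable, in both the general and the positive version:
\begin{enumerate}[{\sc (i)}]
\item whether $\TD(\cL)\leq d$, and whether $L_i\in\partial_d^t\cL$, given $d,t,i$;
\item whether all, or almost all, members have finite teaching dimension;
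\item whether $\XTD(\cL)<\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For fixed $d$ and $t$, the conditions in (i) are first-order. A finite set serves $i$ iff there is a word $b$ such that the words of length at most $|b|$ serve $i$, which gives (ii). By \cite{BGZ}, $\XTD(\cL)<\infty$ iff $\cL$ is finite, and $\XTD^+(\cL)<\infty$ iff the members of $\cL$ are pairwise disjoint. Now apply Fact~\ref{fact:fo}. \qed
\end{proof}

\section{Positive Teaching Dimension}

We begin with positive examples, for which the simulation is most direct. Let $M$ be a deterministic Turing machine with cells $1,2,\ldots$, started on cell $1$ of a blank tape. A left move on cell $1$ leaves the head in place. In this section and the next, $M$ idles on the spot instead of halting. Let $s(M)\leq\infty$ be the number of cells it visits. The condition $s(M)<\infty$ is $\Sigma^0_1$-hard, since $M$ may simulate a given machine and visit a new cell after each simulated step.

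\begin{thm}\label{thm:positive}
From $M$ one can compute a level automatic family $\cK_M$ such that:
\begin{enumerate}[{\sc (i)}]
\item $\TD^+(\cK_M)\leq s(M)$;
\item for every positive integer $n\leq s(M)$ there is a finite nonempty $\cF\subseteq\cK_M$ with $\TD^+(K,\cF)\geq n$ for all $K\in\cF$, and with $\NCTD^+(\cF)\geq n/2$.
\end{enumerate}
\end{thm}

\begin{proof}
A \emph{configuration word} is a word $\kappa$ of tape symbols in which exactly one position, not the last, also carries a state. That position holds the \emph{head symbol}. The successor configuration $\kappa'$ is written as a word of the same length. We regard $\kappa(c)$ and $\kappa'(c)$ as blank for $c=0$ and for $c>|\kappa|$.

The words of the construction consist of blocks, each followed by a separator. The sequence of block lengths is the \emph{shape} of the word. A \emph{claim} is a word in which some blocks $b_0<\cdots<b_k$, with $k\geq0$, hold configuration words $\kappa_0,\ldots,\kappa_k$, while the others are filled with a dummy letter. We require only that $\kappa_0$ be the initial configuration. A \emph{probe} $p$ marks at most one position $p(b)$ in each block $b$, with $p(b)=0$ if there is no mark. A probe \emph{stops} a claim of the same shape if
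\begin{enumerate}[(a)]
\item $\kappa_t'(p(b_t))\neq\kappa_{t+1}(p(b_{t+1}))$ for some $t<k$, or
\item $\kappa_k(p(b_k))$ is a head symbol.
\end{enumerate}
A finite automaton can check this: it computes $\kappa_t'(p(b_t))$ from the neighbourhood of the mark and remembers it until the next used block.

The indices of $\cK_M$ are the claims. For a claim $y$, let
\[
K_y=\{(w,p): w=y\mbox{ or }p\mbox{ does not stop }y\},
\]
where $w$ and $p$ range over the claims and probes of the shape of $y$, and pairs are written on two tracks. Members of different shapes are disjoint and nonempty. Every claim $y$ is stopped by some probe $p$ because of (b), and then $(w,p)\in K_w\setminus K_y$ for every other claim $w$ of that shape. Thus $\cK_M$ is level. Let $C_0,C_1,\ldots$ be the true computation of $M$.

\smallskip\noindent\emph{Proof of (i).}
Suppose that $s=s(M)$ is finite, and fix a shape. For $c\in[s]$, let $p_c$ mark position $c$ in every block that is long enough, and nothing in the other blocks. We show that every claim is stopped by some $p_c$.

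Suppose that (a) holds for no $p_c$. Then $\kappa_t$ agrees with $C_t$ on $[s]$ for all $t\leq k$. This is true for $t=0$. If it is true for $t<k$, then $\kappa_t$ has the same head position and state as $C_t$, because the head of $C_t$ lies in $[s]$ and $\kappa_t$ has only one head. Hence $\kappa_t'$ agrees with $C_{t+1}$ on $[s]$, and so does $\kappa_{t+1}$. It follows that (b) holds for $p_c$, where $c$ is the head position of $C_k$.

Consequently the $s$ positive examples $(w,p_c)$ isolate $K_w$.

\smallskip\noindent\emph{Proof of (ii).}
For each $c\in[n]$, choose a time $k_c$ at which the head is on cell $c$. Put $k=\max_c k_c$ and $m=k+2$. Use the shape with $N$ blocks of length $m$, where $N$ is sufficiently large. For $B\subseteq[N]$ with $|B|=k+1$, let $y(c,B)$ be the claim that writes $C_0,\ldots,C_{k_c}$ into the first $k_c+1$ blocks of $B$. Let $\cF$ consist of all $K_{y(c,B)}$. The definition of stopping gives:
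\begin{equation}\label{eq:evade}
\mbox{a probe that is constant on $B$, with a value other than $c$, does not stop $y(c,B)$.}
\end{equation}

A positive sample of size at most $d$ for a member of $\cF$ colours each block $b$ by the tuple of the values $p(b)$ of its probes. We pad these tuples with zeros, so the colours lie in $\{0,\ldots,m\}^d$. Let $d<n$. For large $N$, one colour occurs on two disjoint sets $B,B'$ of size $k+1$. Some $c\in[n]$ does not occur in this colour. By (\ref{eq:evade}), both $K_{y(c,B)}$ and $K_{y(c,B')}$ are consistent with the sample. This proves the first assertion.

For the second, let $2d<n$ and consider a positive teacher of order $d$ on $\cF$. Let $\chi_{c,B}$ be the colouring obtained from the sample of $K_{y(c,B)}$. Colour each $(k+2)$-element set $E\subseteq[N]$ by
\[
\bigl(\chi_{c,E\setminus\{\max E\}}(\max E),\ \chi_{c,E\setminus\{\min E\}}(\min E)\bigr)_{c\in[n]}.
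\]
The number of colours does not depend on $N$. By Ramsey's theorem there is a homogeneous set of size $2k+2$. Let $B$ and $B'$ be its lower and upper halves. For every $c$, the colouring $\chi_{c,B}$ is constant on $B'$, and $\chi_{c,B'}$ is constant on $B$.

Each of these constant colours contains at most $d$ numbers. As $2dn<n^2$, there is a pair $(c,c')$ such that $c'$ does not occur in the value of $\chi_{c,B}$ on $B'$, and $c$ does not occur in the value of $\chi_{c',B'}$ on $B$. By (\ref{eq:evade}), the distinct members $K_{y(c,B)}$ and $K_{y(c',B')}$ are each consistent with the other's sample. \qed
\end{proof}

\section{Teaching Dimension}

Negative examples could circumvent the lower bound just proved. We neutralise them by taking products. For a level family $\cK$ and a new letter $\$$, let $\cK^\star$ consist of all concatenations
\[
K_{i_1}\$\,K_{i_2}\$\cdots K_{i_r}\$\qquad(r\geq1),
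\]
indexed by $i_1\$\cdots i_r\$$. This is again a level automatic family, computable from $\cK$. Part (iii) below restricts a teacher to lines in a product, as is done in \cite{KSZ} for the average no-clash dimension.

\begin{lem}\label{lem:product}
Let $\cK$ be level, and let $\cF\subseteq\cK$ be finite and nonempty.
\begin{enumerate}[{\sc (i)}]
\item If $d\geq1$ and $\TD^+(\cK)\leq d$, then $\TD^+(\cK^\star)\leq d$. The same holds for $\RTD^+_1$.
\item If $\TD^+(K,\cF)>d$ for all $K\in\cF$, then $\PBTD(\cK^\star)>d$.
\item If $\NCTD^+(\cF)>d$, then $\NCTD(\cK^\star)>d$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) List the positive sample of each $K\in\cK$ as $x_{K,1},\ldots,x_{K,d}$, repeating or adding elements of $K$ if necessary. To the product of $K^1,\ldots,K^r$ assign the $d$ words $x_{K^1,t}\$\cdots x_{K^r,t}\$$, $t\in[d]$. A product containing them has $r$ factors, and its $h$th factor is consistent with the sample of $K^h$. This settles $\TD^+$. For a teaching plan, let $a_h$ be the position of $K^h$ in the plan. The $h$th factor of a consistent product then has position at most $a_h$. Listing the products by nondecreasing $r+\sum_h a_h$ gives a plan for $\cK^\star$.

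For (ii) and (iii), consider the subfamily $\cF^r$ of products of $r$ members of $\cF$. Let $P\in\cF^r$ be consistent with a sample $S$ of size at most $d$. Negative examples not of the form $x_1\$\cdots x_r\$$ exclude nothing from $\cF^r$. For each other negative example, \emph{reserve} one coordinate $h$ such that $x_h$ is outside the $h$th factor of $P$. Suppose that $P'$ differs from $P$ only at an unreserved coordinate $h$. Then $P'$ is consistent with $S$ iff its $h$th factor contains the $h$th components of the positive examples in $S$.

(ii) Take $r=d+1$. Some coordinate is unreserved, and the hypothesis supplies a consistent $P'\neq P$. So $\TD(P,\cF^r)>d$ for every $P\in\cF^r$.

(iii) Take $r=d|\cF|+1$ and a teacher of order $d$ on $\cF^r$. A \emph{line} is obtained by letting one coordinate vary and fixing the others. There are $r|\cF|^{r-1}>d|\cF|^r$ pairs of a varying coordinate and values for the others, and each product reserves at most $d$ coordinates. Hence on some line no product reserves the varying coordinate. On that line the teacher induces a positive teacher of order $d$ for $\cF$. This teacher has a clash, which is also a clash of the original teacher. \qed
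\end{proof}

\begin{thm}\label{thm:main}
From $M$ one can compute an automatic family $\cL_M$ of finite sets, with a one-one numbering, on which
\[
\PBTD=\RTD=\RTD^+=\RTD^+_1=\TD=\TD^+=s(M)
\]
and $s(M)/2\leq\NCTD\leq s(M)$.
\end{thm}

\begin{proof}
Put $\cL_M=\cK_M^\star$. Theorem~\ref{thm:positive} and Lemma~\ref{lem:product} give $\TD^+(\cL_M)\leq s(M)$. They also give $\PBTD(\cL_M)\geq n$ and $\NCTD(\cL_M)\geq n/2$ for every finite $n\leq s(M)$. Apply (\ref{eq:chain}). \qed
\end{proof}

\begin{cor}\label{cor:td}
For automatic families, finiteness of any parameter lying between $\NCTD$ and $\TD^+$ is $\Sigma^0_1$-hard. Finiteness of $\TD$ and finiteness of $\TD^+$ are $\Sigma^0_1$-complete. No recursive function of the given automata bounds the finite values of either of these two parameters.
\end{cor}

\begin{proof}
Hardness follows from Theorem~\ref{thm:main}. By Proposition~\ref{prop:easy}(i), both problems are $\Sigma^0_1$, and a recursive bound would make them decidable. \qed
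\end{proof}

The construction has exponentially many indices and examples of bounded length. The next theorem shows that both are needed.

\begin{thm}\label{thm:dichotomy}
Fix nonempty regular languages $I$ and $D$. For automatic families with index set $I$ and domain $D$, finiteness of $\TD$ is decidable if $I$ or $D$ has polynomial growth, and is $\Sigma^0_1$-complete otherwise. The same holds for $\TD^+$.
\end{thm}

\begin{proof}
We treat $\TD$ and $\TD^+$ together, by means of $\Sep$.

\smallskip\noindent\textbf{Case (i): neither language has polynomial growth.}
Both contain a set of the form (\ref{eq:exp}). Replacing the words $v_0,v_1$ by powers, we may assume that they have the same length for $I$ as for $D$. Encode the letters of $\cL_M$ by binary strings of equal length, and use (\ref{eq:exp}) to embed its indices in $I$ and its examples in $D$. Corresponding letters are a bounded distance apart, so membership remains automatic. Let all unused indices name one fixed member. This copy of $\cL_M$ has the same teaching dimensions, and Corollary~\ref{cor:td} supplies the upper bound.

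\smallskip\noindent\textbf{Case (ii): $D$ has polynomial growth.}
Words of $D$ have at most $q$ breaks. For a finite set $E$ of numbers, let $D[E]$ consist of the words of $D$ whose breaks all lie in $E$. Then $|D[E]|\leq(|E||\Sp|+1)^q$, and any $d$ words of $D$ lie in some $D[E]$ with $|E|\leq qd$. So the teaching dimension is finite iff
\[
f(i)=\min\{|E|:D[E]\mbox{ serves }i\}
\]
has a finite bound.

Represent $E$ by a characteristic word of length at least $|i|$. By Fact~\ref{fact:fo}, the relation ``$D[E]$ serves $i$'' has an automaton, and we can check whether $f$ is everywhere finite. If it is, consider the nondeterministic automaton that reads $i$, guesses the first $|i|$ bits of $E$, and pays $1$ for each bit equal to $1$. It accepts if some continuation of the guessed word would lead to acceptance. A shortest such continuation is no longer than the number of states. Thus the least cost on $i$ differs from $f(i)$ by at most a constant, and Fact~\ref{fact:has} applies.

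\smallskip\noindent\textbf{Case (iii): $I$ has polynomial growth.}
After the numbering is made one-one, the index set still has polynomial growth. Let its words have at most $q$ breaks. We compute a number that bounds the teaching dimension whenever the latter is finite; Proposition~\ref{prop:easy}(i) then decides the problem. We allow examples in $\Sp^*$, identifying $x\#^e$ with $x$. Words in which $\#$ precedes another letter belong to no member.

For $|x|\geq|i|$, form $\langle x;i\rangle$ by inserting into $x$, at each break of $i$, a marker that records the letter of $i$ at that break, or the end of $i$. Form $\langle x;i,j\rangle$ by also inserting the markers of $j$, in a second colour and after those of $i$ in case of a tie. A finite automaton can reconstruct the indices letter by letter from their markers. Hence the following languages are effectively regular:
\[
R_1=\{\langle x;i\rangle\},\qquad R_2=\{\langle x;i,j\rangle:i\neq j\},\qquad
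R_3=\{\langle x;i,j\rangle:\Sep(i,j,x)\}.
\]
Compute a morphism $h$ into a finite monoid that recognises all three. Compute $\pi\geq1$ with $h(\Sp^{\pi})=h(\Sp^{2\pi})$; this exists because the subsets of a finite monoid form a finite monoid. Then $h(\Sp^{c\pi})=h(\Sp^\pi)$ for all $c\geq1$. Membership in $R_1$ and $R_2$ does not depend on the letters of $x$. It is therefore preserved when a marker-free factor of length $\pi$ is lengthened by a multiple of $\pi$.

Put $P=(q+1)\pi$. Fix $i$, and put $n=|i|+2P$. The markers of $i$ cut a word of length $n$ into at most $q+1$ gaps. Call a gap \emph{long} if its length is at least $2P$; the last gap is long. Divide each long gap into a first block of length $P$, some number $N\geq0$ of middle blocks of length $P$, and a last block of length $r$, where $P\leq r<2P$. Let $X_i$ consist of the words in $\Sp^n$ in which, within each long gap, all middle blocks are equal. Then
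\[
|X_i|\leq|\Sp|^{4P(q+1)}.
\]
It suffices to show that $X_i$ serves $i$ if the teaching dimension is at most some $d\geq1$.

The marked words $\langle\bar x;i'\rangle$, where $\bar x$ has $d$ tracks that together serve $i'$, form a regular language. Take a deterministic automaton for it with $\ell$ states. Lengthen each long gap of $i$ by $\ell\pi$. The markers now describe some $i'\in I$. Choose $d$ words serving $i'$, and pad them so that the length of the last gap is a multiple of $\pi$ and at least $\ell\pi$.

In each long gap, the automaton repeats a state at two offsets divisible by $\pi$. So the content of the gap factors as $UVU'$, where $V$ is a nonempty loop, $\pi$ divides $|U|$ and $|V|$, and $|U'|\equiv r\pmod\pi$. Replace $U,V,U'$ by $UV^{2P},V^{2P},V^{2P}U'$, so that all three have length at least $2P$. Now give the gap the content $UV^NU'$, with $N$ as in the original gap. We obtain an accepted word $\langle\bar x;i''\rangle$, so the tracks of $\bar x$ serve $i''$.

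Let $j\neq i$, and consider $\langle\#^{n+e};i,j\rangle$, where $n+e\geq|j|$. In every block of every long gap choose a window of $\pi$ letters with no marker strictly inside it. Use the same offset in all the middle blocks of a gap. This is possible because there are $q+1$ disjoint candidates and $j$ has at most $q$ markers. Lengthen the windows so that the first, middle and last blocks acquire the lengths $|U|$, $|V|$ and $|U'|$. The result lies in $R_2$. Its markers describe $i''$ and some $j''\neq i''$.

Some track $x''$ of $\bar x$ therefore satisfies $\langle x''\#^e;i'',j''\rangle\in R_3$. Replace the content of each lengthened window by a word of length $\pi$ with the same image under $h$. The middle blocks of a gap have equal contents, so we can use the same replacement in all of them. This yields $\langle x\#^e;i,j\rangle\in R_3$ with $x\in X_i$, as required. \qed
\end{proof}

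\section{Recursive Teaching Dimension}

By Proposition~\ref{prop:easy}(i), the condition $\RTD(\cL)\leq d$ is $\Pi^0_2$, since it says that every member is removed in some round. This description cannot be simplified.

In the next two proofs, $M$ is a machine that halts on input $1^n$ iff $n\in W_e$, and whose initial state is not halting. For $1\leq n<m$, a \emph{clocked configuration} is a tuple $(n,m,\kappa,t)$, where $\kappa$ is any configuration on $m$ cells and $t\in[m]$. It is written as a word of length $m$, with $n$ and $t$ indicated on separate tracks. Let $\iota_{n,m}$ be the initial configuration on input $1^n$, with clock $1$. A \emph{step edge} leads from $(n,m,\kappa,t)$ to $(n,m,\kappa',t+1)$, provided that $\kappa$ is not halting, its successor $\kappa'$ fits, and $t<m$.

\begin{prop}\label{prop:pi2}
For automatic families, $\RTD(\cL)\leq1$ and $\RTD^+(\cL)\leq1$ are $\Pi^0_2$-complete.
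\end{prop}

\begin{proof}
To the step edges add an edge from $(n,m,\kappa,m)$ to $\iota_{n,m+1}$ whenever $\kappa$ is not halting. The resulting graph is automatic and has out-degree at most one. The pair $(m,t)$ increases lexicographically along edges. An infinite path restarts $M$ with ever larger clocks, so one exists iff $M$ fails to halt on some $n\geq1$.

Let $L_\gamma$ consist of the vertex $\gamma$ and its immediate predecessors. These sets are distinct, and $\gamma$ belongs only to $L_\gamma$ and to the set of its successor, if any. If all paths are finite, then $(\gamma,+)$ teaches $L_\gamma$ once the set of the successor has been removed. So $\RTD^+\leq1$. Otherwise, let $\cF$ be the infinite family of those $L_\gamma$ for which the path from $\gamma$ is infinite. Every word lies in no member or in exactly two members of $\cF$. Hence $\partial_1\cF=\cF$, and $\RTD>1$. \qed
\end{proof}

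To make finiteness hard, we need an unbounded gap in the dimension. We obtain it by running many machines in lexicographic order.

\begin{thm}\label{thm:s2hard}
From $e$ one can compute a level automatic family $\cL$ such that $\RTD^+_1(\cL)<\infty$ if $W_e$ is finite, and $\PBTD(\cL)=\infty$ otherwise.
\end{thm}

\begin{proof}
Let $G_{n,m}$ be the graph on the clocked configurations with parameters $n,m$ that has the step edges, together with an edge from every halting configuration to $\iota_{n,m}$. It has no loops. Every cycle uses an edge of the second kind, and so contains a true halting computation. Thus $G_{n,m}$ is acyclic if $n\notin W_e$. If $n\in W_e$, it has a cycle for large $m$.

A \emph{shape} is now a nonempty sequence $(n_1,m_1),\ldots,(n_r,m_r)$ with $1\leq n_h<m_h$. An index $v$ of this shape has $r$ blocks. Its $h$th block $v_h$ consists of a vertex of $G_{n_h,m_h}$ and a \emph{label} in $[n_h]$, written as a marked position. An example of this shape is a pair $(w,p)$, where $w$ is an index of the shape and $p$ marks a position $p(h)\in[n_h]$ in each block.

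For $v$ and $(w,p)$ of the same shape, put $(w,p)\in K_v$ iff either $w=v$, or the least $h$ with $w_h\neq v_h$ satisfies both of the following:
\begin{enumerate}[(a)]
\item there is an edge from the vertex of $w_h$ to the vertex of $v_h$;
\item $p(h)$ differs from the label of $v_h$.
\end{enumerate}
This defines a level automatic family $\cK$. Its numbering is one-one because, for $w\neq v$, we can choose $p$ to violate (b). Put $\cL=\cK^\star$.

\smallskip\noindent\textbf{Case (i): $W_e\subseteq\{0,\ldots,d\}$ for some $d\geq1$.}
Give $K_w$ the examples $(w,p_c)$, $c\in[d]$, where $p_c(h)=\min(c,n_h)$. Suppose that $K_v$ contains them and $v\neq w$. At the first difference $h$, condition (b) forces $n_h>d$, so $G_{n_h,m_h}$ is acyclic.

Order the possible blocks for each pair $(n,m)$ linearly. When $G_{n,m}$ is acyclic, do this so that the target of each edge precedes its source, whatever the labels. By (a), $v$ precedes $w$ lexicographically. Each shape has finitely many indices, so listing the shapes in turn gives a teaching plan with $d$ examples per member. By Lemma~\ref{lem:product}(i), $\RTD^+_1(\cL)\leq d$.

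\smallskip\noindent\textbf{Case (ii): $W_e$ is infinite.}
Take any positive $n\in W_e$ and a cycle in some $G_{n,m}$. Use the shape with $n$ blocks of type $(n,m)$. Let $\cF$ consist of the $K_v$ all of whose vertices lie on the cycle.

Consider fewer than $n$ positive examples for $K_v\in\cF$. Choose a block $h$ that is not the first difference between $v$ and $w$ for any of these examples $(w,p)$. Obtain $v'$ from $v$ by advancing the vertex in block $h$ along the cycle, and giving that block a label different from all the values $p(h)$. If $w$ differs from $v$ before block $h$, then $(w,p)\in K_{v'}$ for the same reason as $(w,p)\in K_v$. Otherwise $w$ first differs from $v'$ at $h$, where (a) and (b) hold. Hence $\TD^+(K_v,\cF)\geq n$, and Lemma~\ref{lem:product}(ii) gives $\PBTD(\cL)\geq n$. \qed
\end{proof}

The matching upper bound needs two closure properties. Until the end of the proof of Theorem~\ref{thm:speed}, everything may be read either with arbitrary samples or with positive samples throughout. Given an integer $T\geq2$, call a family \emph{$c$-easy} if $T^c$ applications of $\partial_c$ empty it. Subfamilies of a $c$-easy family are $c$-easy.

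\begin{lem}\label{lem:closure}
Let $c,d\geq1$.
\begin{enumerate}[{\sc (i)}]
\item The union of two $c$-easy families is $(2c+2)$-easy.
\item Let $\cF$ be partitioned into possibly empty layers $\cF_1,\ldots,\cF_T$. Suppose that each $L\in\cF_k$ is consistent with a sample $S$ of size at most $d$ such that $(\cF_k\cup\cdots\cup\cF_T)[S]$ is $c$-easy. Then $\cF$ is $(c+d)$-easy.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\cA,\cB$ be the two families, and put $t=T^c$ and $e=2c+1$. We show that
\begin{equation}\label{eq:union}
\partial_e^{t+1}(\cA'\cup\cB)\subseteq\partial_c\cA'\cup\cB\qquad\mbox{for all }\cA'\subseteq\cA.
\end{equation}
Write $\mathcal G_r=\partial_e^r(\cA'\cup\cB)$. Suppose that a sample $S$ of size at most $c$ isolates $K$ in $\cA'$, and that $K\in\mathcal G_{t+1}$. We claim that $\mathcal G_r[S]\setminus\{K\}\subseteq\partial_c^r\cB$ for $r\leq t$. This holds for $r=0$.

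Assume it for some $r<t$, and let $L\in\mathcal G_{r+1}[S]\setminus\{K\}$. Suppose that a sample $S'$ of size at most $c$ isolates $L$ in $\partial_c^r\cB$. Then $\mathcal G_r[S\cup S']$ is $\{L\}$ or $\{K,L\}$. In the second case, adding a point of $K\triangle L$ with label $+$ isolates one of the two. In either case at most $e$ examples isolate a member of $\mathcal G_{r+1}$ in $\mathcal G_r$, which is impossible. This proves the claim.

For $r=t$, the claim says that $S$ isolates $K$ in $\mathcal G_t$, a contradiction. So (\ref{eq:union}) holds. After $t$ uses of it only members of $\cB$ remain, and $t$ further rounds remove them. Finally, $t(t+1)+t\leq T^{2c+2}$.

(ii) By (\ref{eq:condition}), once the layers before $\cF_k$ are gone, $T^c$ further applications of $\partial_{c+d}$ remove $\cF_k$. \qed
\end{proof}

\begin{thm}[Speed-up]\label{thm:speed}
Let $\cL=\{L_i:i\in I\}$ be an automatic family with $\RTD(\cL)<\infty$. Then there is a constant $c$ such that, for every $i\in I$,
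\[
L_i\notin\partial_c^{\,t}\cL\qquad\mbox{for }t=c^{|i|+1}.
\]
The same holds for $\RTD^+$ and the positive version of $\partial_c$.
\end{thm}

\begin{proof}
Let $d\geq1$ bound the dimension. Adding one new word to all members changes nothing, so assume that they are nonempty. Samples of size at most $d$ can then be treated as $d$-tuples. As before, we allow examples in $\Sp^*$.

The idea is to cut every word after $|i|$ letters. The part before the cut ranges over a finite set, and the part after it can be analysed once for all $i$.

\smallskip\noindent\emph{Rectangles and moves.}
Fix $n$, and put $U=\Sp^n$ and $Z=\Sigma^*$. Each index corresponds to a unique pair $(u,z)\in U\times Z$, consisting of its first $n$ letters, padded if necessary, and the remainder. Split $d$-tuples of examples in the same way into $\xi\in U^d$ and $\eta\in Z^d$.

Take a complete deterministic membership automaton that ignores trailing padding, with state set $Q$. Let $\alpha(u,\xi)\in Q^d$ list the states reached on the convolutions of $u$ with the components of $\xi$. Let $\beta(z,\eta)\in(2^Q)^d$ list the sets of states from which the convolutions of $z$ with the components of $\eta$ are accepted. For $a\in Q^d$ and $b\in(2^Q)^d$, let $a\cdot b$ have $k$th entry $+$ if $a_k\in b_k$, and $-$ otherwise. The member with index $(u,z)$ gives the examples the labels
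\[
\alpha(u,\xi)\cdot\beta(z,\eta).
\]
Write $S(\xi,\eta,\lambda)$ for the sample with these examples and label vector $\lambda$. Similarly, an automaton for $I\#^*$ gives maps $\alpha_0,\beta_0$, with ranges of size independent of $n$, such that $(u,z)$ is an index iff $\alpha_0(u)\in\beta_0(z)$. A \emph{rectangle} is a set $U_1\times Z_1$ of indices, which we identify with a subfamily.

A \emph{left move} is a pair $(a,A)$ with $a\in Q^d$ and $A\subseteq Q^d$. An element $u\in U_1$ \emph{has} this move in $U_1$ if some $\xi$ satisfies $\alpha(u,\xi)=a$ and $\alpha(u_1,\xi)\in A$ for all $u_1\in U_1\setminus\{u\}$. \emph{Right moves} $(b,B)$ are defined in the same way from $\beta$. An element keeps its moves when the set shrinks. The two moves \emph{match} if
\[
a_1\cdot b_1\neq a\cdot b\quad\mbox{for all }(a_1,b_1)\in(A\times B)\cup(A\times\{b\})\cup(\{a\}\times B).
\]
In the positive version we also require that $a\cdot b$ have only entries $+$. If $d$ examples isolate $(u,z)$ in $U_1\times Z_1$, then $u$ and $z$ have matching moves in $U_1$ and $Z_1$: take for $A$ and $B$ the sets of values that actually occur on the other elements.

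Below, ``easy'' means $c$-easy for a constant $c$ that depends only on $d$ and the two automata. In particular, $c$ does not depend on $n$ or $T$.

\smallskip\noindent\emph{Step 1.
Let $U_1\times Z_1$ be a rectangle, let $(a,A)$ and $(b,B)$ match, and let $\rho:U_1\to[T-1]$ and $\rho':Z_1\to[T-1]$. Suppose that every $u$ has the move $(a,A)$ in $\{u_1:\rho(u_1)\geq\rho(u)\}$, and every $z$ has the move $(b,B)$ in $\{z_1:\rho'(z_1)\geq\rho'(z)\}$. Then the rectangle is easy.}

Fix witnesses $\xi_u,\eta_z$ for these moves, and put $\lambda=a\cdot b$. Each row $\{u\}\times Z_1$ is easy, since $S(\xi_u,\eta_z,\lambda)$ isolates $(u,z)$ among the members of the row whose $\rho'$-value is at least $\rho'(z)$.

Let $C$ consist of those $a_1\in A$ for which some $\alpha(\cdot,\xi)$ has the constant value $a_1$ on $U_1$. We use induction on $|A\setminus C|\leq|Q|^d$, noting that the hypotheses pass to subrectangles. Define
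\[
\Bad(z)=\{z_1\in Z_1:a_1\cdot\beta(z_1,\eta_z)=\lambda\mbox{ for some }a_1\in C\}.
\]
Since the moves match, $z_1\in\Bad(z)$ implies $\rho'(z_1)<\rho'(z)$. Let $\sigma(z_1)$ be the least value of $\rho'(z)$ with $z_1\in\Bad(z)$, or $T$ if there is no such $z$. Put $Y_k=\{z:\sigma(z)=k\}$. Every $z\in Y_k$ has $\rho'(z)<k$, and hence
\begin{equation}\label{eq:clean}
\Bad(z)\cap Y_k=\emptyset\qquad\mbox{for all }z\in Y_k.
\end{equation}

We first show that $U_1\times Y_k$ is easy. Layer it by $\rho$, and give $(u,z)$ the sample $S(\xi_u,\eta_z,\lambda)$. Let $(u_1,z_1)\in U_1\times Y_k$ be consistent with this sample, with $\rho(u_1)\geq\rho(u)$ and $u_1\neq u$. Then $\alpha(u_1,\xi_u)\in A$, and (\ref{eq:clean}) shows that $\alpha(u_1,\xi_u)\notin C$. So the consistent members in this layer and later ones lie in the row of $u$ or in the rectangles
\[
\{u_1\in U_1:\alpha(u_1,\xi_u)=a_1\}\times Z_1\qquad(a_1\in A\setminus C).
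\]
Each of these rectangles has $a_1$ as an additional constant value, and is easy by induction. If $C=A$ there are none. Both parts of Lemma~\ref{lem:closure} now show that $U_1\times Y_k$ is easy.

Next, layer the whole rectangle by the sets $U_1\times Y_k$. For the layer $k=T$ use the empty sample. For $(u,z_1)$ in a layer $k<T$, choose $z$ and $a_1\in C$ with $\rho'(z)=k$ and $a_1\cdot\beta(z_1,\eta_z)=\lambda$. Choose $\xi$ giving the constant value $a_1$ on $U_1$. Then $(u,z_1)$ is consistent with $S(\xi,\eta_z,\lambda)$. Every consistent member of the rectangle has its second coordinate in $\Bad(z)$, so none lies in a later layer. Lemma~\ref{lem:closure}(ii) completes Step~1.

\smallskip
For a set $\Gamma$ of right moves, let $\delta_\Gamma Z_1$ consist of the elements having no move from $\Gamma$ in $Z_1$. Say that $\Gamma$ \emph{peels} $Z_1$ if $\delta_\Gamma^rZ_1=\emptyset$ for some finite $r$. Use the same terms for sets $\Delta$ of left moves; a successful peeling on the left takes at most $|U|$ rounds. Let $\Delta^*$ be the set of right moves that match some left move \emph{outside} $\Delta$. Call $U_1\times Z_1$ \emph{good} if, for every $\Delta$, either $\Delta$ peels $U_1$ or $\Delta^*$ peels $Z_1$.

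\smallskip\noindent\emph{Step 2. A rectangle emptied by finitely many applications of $\partial_d$ is good.}

Suppose that $\Delta$ does not peel $U_1$. As $U_1$ is finite, there is a nonempty $U_2\subseteq U_1$ with $\delta_\Delta U_2=U_2$. By induction on $r$,
\[
U_2\times\delta_{\Delta^*}^rZ_1\subseteq\partial_d^r(U_1\times Z_1).
\]
Indeed, if $d$ examples isolate $(u,z)$ in the rectangle on the left, then $u$ and $z$ have matching moves there. The move of $u$ is outside $\Delta$, so that of $z$ is in $\Delta^*$, and $z\notin\delta_{\Delta^*}^{r+1}Z_1$. For large $r$ the right-hand side is empty, so $\Delta^*$ peels $Z_1$.

\smallskip\noindent\emph{Step 3. A good rectangle is easy, provided that $T>|U|$ and every set that peels $Z_1$ does so in fewer than $T$ rounds.}

For each $\Delta$ that peels $U_1$, record for every $u\in U_1$ a move in $\Delta$ by which $u$ is removed. Colour $u$ by the list of these moves, indexed by $\Delta$. Colour $Z_1$ likewise. The number of colours depends only on $d$ and $|Q|$. By Lemma~\ref{lem:closure}(i), it suffices to treat a product $U_2\times Z_2$ of nonempty colour classes.

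Let $\Delta$ be the set of left moves that do not occur in the colour of $U_2$. It cannot peel $U_1$, since otherwise one of its moves would have been recorded. So $\Delta^*$ peels $Z_1$. The move recorded for this peeling on $Z_2$ matches a move outside $\Delta$, that is, a move recorded for some peeling on $U_2$. Let $\rho'$ and $\rho$ give the rounds of removal in these two peelings. Step~1 then applies to $U_2\times Z_2$.

\smallskip\noindent\emph{Step 4: a uniform bound on the right.}
For $\eta\in Z^d$ and each possible pair of values $g=(g_0,g_1)$, put
\[
Z_g(\eta)=\{z:\beta_0(z)=g_0,\ \beta(z,\eta)=g_1\}.
\]
The \emph{type} of $\eta$ consists of $\beta(\varepsilon,\eta)$, where $\varepsilon$ is the empty word, and the set of pairs $(g,\Gamma)$ such that $\Gamma$ peels $Z_g(\eta)$. There are finitely many types, and they do not depend on $n$. Choose a representative of each type that occurs. Let $t_0$ bound the lengths of all successful peelings of the sets $Z_g(\eta)$ for these representatives.

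Now let $i\in I$, and take $n=|i|$ and $T=|U|+t_0+1$. For some $r$, a sample $S=S(\xi,\eta,\lambda)$ isolates $L_i$ in $\partial_d^r\cL$. Then $\partial_d^r(\cL[S])\subseteq\{L_i\}$, so $\partial_d^{r+1}(\cL[S])=\emptyset$. Moreover,
\[
\cL[S]=\bigcup_g U_g\times Z_g(\eta),\qquad
U_g=\{u:\alpha_0(u)\in g_0,\ \alpha(u,\xi)\cdot g_1=\lambda\}.
\]
By Step~2 these rectangles are good.

Replace $\eta$ by the representative $\eta^*$ of its type, and put $S^*=S(\xi,\eta^*,\lambda)$. As $i$ is the pair $(i,\varepsilon)$, the set $L_i$ is consistent with $S^*$. The family $\cL[S^*]$ is the union of the rectangles $U_g\times Z_g(\eta^*)$. These are still good, since the same sets of moves peel their right sides. By Step~3 and Lemma~\ref{lem:closure}(i), $\cL[S^*]$ is $c_0$-easy for a constant $c_0$. By (\ref{eq:condition}), $T^{c_0}$ applications of $\partial_{c_0+d}$ remove $L_i$ from $\cL$. Since $T=|\Sp|^{|i|}+t_0+1$, a sufficiently large constant $c$ works for all $i$. \qed
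\end{proof}

The number of examples cannot in general be kept fixed in this theorem. Otherwise $\RTD(\cL)\leq1$ would be $\Sigma^0_2$, contrary to Proposition~\ref{prop:pi2}.

\begin{thm}\label{thm:rtd}
For automatic families, finiteness of each of $\RTD$, $\RTD^+$ and $\RTD^+_1$ is $\Sigma^0_2$-complete. So is having finite $\RTD^+$ witnessed by a u.r.e.\ teaching sequence.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:speed}, $\RTD(\cL)<\infty$ is equivalent to
\[
(\exists c)(\forall i\in I)\ \bigl[L_i\notin\partial_c^{\,c^{|i|+1}}\cL\bigr].
\]
The matrix is decidable by Proposition~\ref{prop:easy}(i). The same argument applies to $\RTD^+$. When $\RTD^+(\cL)\leq d$, the nonempty differences $\partial_d^t\cL\setminus\partial_d^{t+1}\cL$ form a teaching sequence with uniformly computable regular index sets. So requiring a u.r.e.\ sequence changes nothing.

We claim that $\RTD^+_1(\cL)$ is finite iff some $d$ satisfies the following two conditions:
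\begin{enumerate}[(a)]
\item every $L\in\cL$ is consistent with a positive sample $S_L$ of size at most $d$ such that $\cL[S_L]$ is finite;
\item every finite nonempty $\cF\subseteq\cL$ has a member $L$ with $\TD^+(L,\cF)\leq d$.
\end{enumerate}
A teaching plan with $d$ examples per member gives both. Conversely, go through the finite families $\cL[S_L]$ in turn. By (b), the remaining members of $\cL[S_L]$ can be removed one at a time, each with $S_L$ and at most $d$ further examples. This is a plan with $2d$ examples per member. By Fact~\ref{fact:fo}, (a) is decidable and (b) is $\Pi^0_1$, so the problem is $\Sigma^0_2$.

Hardness in all cases follows from Theorem~\ref{thm:s2hard} and (\ref{eq:chain}). \qed
\end{proof}

\section{Conclusion}

Table~\ref{tab:summary} collects the classification. For automatic families, the teaching dimension of an individual member can be computed, but the existence of a common bound cannot be decided. Thus restricting the numberings of \cite{BGZ} to finite automata removes four of the five levels of complexity of finite teaching dimension. Over a fixed index set and domain, the last level disappears exactly when one of them has polynomial growth.

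For $\PBTD$ and $\NCTD$ we have proved lower bounds only, namely $\Sigma^0_2$-hardness and $\Sigma^0_1$-hardness of finiteness. We have also not determined how polynomial growth affects recursive teaching.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Property of an automatic family & Complexity\\\hline\hline
All, or almost all, members have finite $\TD^{(+)}$ & Decidable (Prop.~\ref{prop:easy})\\\hline
$\XTD^{(+)}<\infty$ & Decidable (Prop.~\ref{prop:easy})\\\hline
$\TD^{(+)}<\infty$, index set or domain of polynomial growth & Decidable (Thm~\ref{thm:dichotomy})\\\hline
$\TD^{(+)}<\infty$ & $\Sigma^0_1$-complete (Cor.~\ref{cor:td})\\\hline
$\RTD^{(+)}\leq1$ & $\Pi^0_2$-complete (Prop.~\ref{prop:pi2})\\\hline
$\RTD^{(+)}<\infty$; $\RTD^+_1<\infty$ & $\Sigma^0_2$-complete (Thm~\ref{thm:rtd})\\\hline
\end{tabular}
\smallskip
\caption{Teaching problems for automatic families. A superscript $(+)$ covers both the general and the positive version.}\label{tab:summary}
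\end{table}

\end{document}
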